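\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\brk}{\underline{\operatorname{rank}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Hardness of Approximate Decomposition of Symmetric Tensors,
and Inapproximability of Border Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case complexity of approximating a symmetric tensor of order~3 by a short sum of rank-one tensors. We prove that there are absolute constants $c,\delta>0$ for which the following problem is NP-hard. Given a symmetric tensor $T$ with entries in $\{0,1\}$ and an integer $r$, decide whether $T$ is a limit of tensors $\sum_{i=1}^r u_i^{\otimes 3}$, or whether every tensor of rank at most $(1+c)r$, symmetric or not, is at Frobenius distance more than $\delta\|T\|_F$ from $T$. Unless $\mathrm{P}=\mathrm{NP}$, this has the following consequences over $\R$ and $\C$.
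\begin{itemize}
\item The border rank of order-3 tensors and the border Waring rank of cubic forms cannot be approximated within a factor $1+c$ in polynomial time.
\item No polynomial-time algorithm finds a decomposition with $(1+c)r$ terms and relative error $\delta$, even if $r$ linearly independent components are promised to achieve every relative error $\varepsilon\in(0,\delta]$, with condition number $O(r/\varepsilon^6)$.
\end{itemize}
The reduction is deterministic and starts from vertex cover. It rests on a lower bound for explicit sparse tensors that makes no assumption on the size of the rank-one terms. The constants $c$ and $\delta$ are small, and we do not compute $\delta$.
\end{abstract}

\section{Introduction}

\subsection{Symmetric tensor decomposition}

The \emph{rank} of a tensor $T\in\C^n\otimes\C^n\otimes\C^n$ is the least number of rank-one tensors that add up to $T$. If $T$ is symmetric, one may ask for a decomposition
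\begin{equation}\label{eq:decomp}
T=\sum_{i=1}^r u_i\otimes u_i\otimes u_i ,
\end{equation}
and the least such $r$ is the \emph{symmetric rank}, or Waring rank, of $T$. Following Koiran and Saha~\cite{KS24}, we say that $T$ is \emph{$r$-diagonalisable} when~(\ref{eq:decomp}) holds with linearly independent vectors $u_i$. Its \emph{condition number} is then
\[
\kappa(T)=\|U\|_F^2+\|U^\dagger\|_F^2,
\]
where $U$ has rows $u_1,\dots,u_r$ and $U^\dagger$ is its Moore--Penrose inverse.

The algorithm of~\cite{KS24} recovers the $u_i$ from a noisy copy of $T$. It takes $O(n^3)$ arithmetic operations when the condition number and the inverse accuracy are polynomially bounded. The noise must be small in terms of the condition number. Such a requirement is natural if we want the components themselves. It is much less clear that it is needed if we only want \emph{some} short decomposition that fits the input. This is the question addressed here.

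\subsection{Approximate decomposition and border rank}

\begin{definition}
For $\varepsilon>0$, let $\rk_\varepsilon(T)$ be the least rank of a complex tensor $T'$ with $\|T-T'\|_F\le\varepsilon\|T\|_F$. The \emph{border rank} $\brk(T)$ is the least $r$ such that $T$ is a limit of tensors of rank at most $r$. The \emph{symmetric border rank}, or border Waring rank, $\brk_S(T)$ is defined in the same way from the symmetric rank.
\end{definition}

For a symmetric tensor we have
\begin{equation}\label{eq:chain}
\rk_\varepsilon(T)\le\brk(T)\le\brk_S(T).
\end{equation}
Border rank can be smaller than rank, because very large rank-one terms can nearly cancel each other. This phenomenon underlies fast matrix multiplication~\cite{BCS97}, and it makes low-rank approximation ill-posed~\cite{dSL08}. When $r\le n$, the tensors with $\brk_S(T)\le r$ are exactly the limits of $r$-diagonalisable tensors.

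\subsection{Results and Techniques}

Our main result is a hardness theorem with a constant gap both in the number of terms and in the error.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $\delta\in(0,1)$ such that the following problem is NP-hard under deterministic polynomial-time reductions. The input is a symmetric tensor $T\in\{0,1\}^{n\times n\times n}$ and an integer $r$ with $n\le r\le 4n/3$. The task is to distinguish between two cases:
\begin{itemize}
\item[(a)] $T$ is a limit of tensors $\sum_{i=1}^r u_i^{\otimes3}$ with $u_i\in\R^n$;
\item[(b)] $\rk_\delta(T)>(1+c)r$.
\end{itemize}
\end{theorem}

Case (a) uses real symmetric terms, while case (b) excludes arbitrary complex terms of arbitrary size. By~(\ref{eq:chain}), we obtain:

\begin{corollary}\label{cor:border}
Over $\R$ and over $\C$, it is NP-hard to approximate the border rank of an order-3 tensor, or the border Waring rank of a cubic form, within a factor $1+c$. The same holds for $\rk_\varepsilon$, for every $\varepsilon\in(0,\delta]$.
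\end{corollary}

The hard instances can be placed next to undercomplete tensors with a controlled condition number.

\begin{theorem}\label{thm:under}
Let $c,\delta$ be as above. There is an absolute constant $K$ such that, given a symmetric tensor $T\in\{0,1\}^{n\times n\times n}$ and an integer $r\le n$, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[(a)] for every $\varepsilon\in(0,\delta]$ there is an $r$-diagonalisable tensor $T_\varepsilon$, with real components, such that $\|T-T_\varepsilon\|_F\le\varepsilon\|T\|_F$ and $\kappa(T_\varepsilon)\le Kr/\varepsilon^6$;
\item[(b)] $\rk_\delta(T)>(1+c)r$.
\end{itemize}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs, for all inputs satisfying (a), at most $(1+c)r$ rank-one tensors whose sum is within distance $\delta\|T\|_F$ of $T$.
\end{theorem}

Thus the tolerance to noise must depend on the condition number even when the goal is only to fit the input, and even when a small constant fraction of extra terms is allowed.

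\textbf{Model of Computation:} We work in the Turing model. An algorithm that outputs a complex number gives its real and imaginary parts as rationals.

H{\aa}stad~\cite{Has90} proved that tensor rank is NP-hard; see also~\cite{HL13,SS18}. Shitov~\cite{Shi16} proved the same for symmetric rank. Tensor rank is also hard to approximate within some constant factor~\cite{SWZ19,BIJL18,Swe18}. These results concern exact decompositions, and their lower bounds do not pass to limits. NP-hardness is known for several closed relatives of rank, namely border completion rank~\cite{BIJL18}, minrank and slice rank~\cite{BILPS19}. The latter paper records the complexity of border rank itself as unknown. We are not aware of an earlier constant-factor NP-hardness result for border rank or border Waring rank.

Finding a best rank-one approximation is NP-hard as well~\cite{HL13}. The difficulty there is to determine a positive optimal error precisely. In Theorem~\ref{thm:main}(a) the optimal error is zero, and it is hard to reach even the constant relative error $\delta$.

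Our results are about the worst case. For generic ordinary tensors, efficient decomposition is possible up to rank $4n/3$~\cite{Koi25}, and even up to rank $(2-\epsilon)n$~\cite{KMW25}. We make no attempt to optimize $c$, and $\delta$ comes from a compactness argument. We do not know whether border rank is NP-hard to approximate within every constant factor.

\subsubsection{Outline of the Reduction}

Let $G=(V,E)$ be a graph of maximum degree at most 3, with vertex cover number $\tau(G)$. Fix an integer $\ell\ge2$.
\begin{enumerate}
\item[(i)] Give each vertex two \emph{sites}. Replace each edge by a \emph{strip}: a sequence of $2\ell+3$ sites that begins with the two sites of one endpoint and ends with those of the other.
\item[(ii)] Give each site $w$ two variables $x_w,y_w$. Let $T$ be the symmetric tensor of the cubic form
\[
3\sum_w x_w^2y_w+6\sum_{\{w,w',w''\}}x_wx_{w'}x_{w''},
\]
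where the second sum runs over triples of consecutive sites in a strip.
\item[(iii)] Show that, if $n$ is the number of variables and $\delta$ is small in terms of $\ell$,
\[
n+\ell|E|+\tau(G)-\frac{1600|E|}{\ell}\ \le\ \rk_\delta(T)\ \le\ \brk_S(T)\ \le\ n+\ell|E|+\tau(G).
\]
\end{enumerate}
For the upper bound, each site costs two cubes, and one more cube accounts for all the triples that contain a given pair of sites. Covering the triples by pairs of consecutive sites is a vertex cover problem on a subdivision of $G$, as in Poljak's reduction~\cite{Pol74}. Most of the work is in the lower bound.

\subsubsection{The lower bound in more detail}

\textbf{Three Subspaces.} A decomposition with $m$ terms yields three subspaces of $\C^n\times\C^n$, one for each mode, of dimension at least $2n-m$. They are pairwise orthogonal for a family of bilinear forms that depends only on the tensor. The sizes of the rank-one terms play no role in this statement. The subspaces can be viewed as a partially defined element of the 111-algebra of Jelisiejew, Landsberg and Pal~\cite{JLP22}, which grew out of border apolarity~\cite{BB21}. Passing from decompositions to subspaces is also the idea behind the border substitution method (see~\cite{BL16}).

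\textbf{From Subspaces to Vertex Covers.} If the subspaces were equal, we would be bounding a totally isotropic subspace for a space of alternating forms. Such subspaces are known to encode independent sets~\cite{BCGQS21}. Two unrelated subspaces are much less constrained, since along a strip one may be very large and the other very small. Strassen's commutator argument~\cite{Str83} controls only the sum of their dimensions. The main point of the proof is that this imbalance forces the \emph{third} subspace to be too small. It follows that almost every strip has a \emph{cut}, a place where two of the subspaces satisfy the same two linear equations. The parity of the position of the cut selects an endpoint of the edge, and each selected vertex costs one dimension.

\textbf{Robustness.} All our dimension bounds involve a bounded number of sites. We replace dimensions by traces of diagonal blocks of orthogonal projectors. By compactness, the bounds survive a small amount of local noise. A perturbation with small relative Frobenius norm is locally small on almost all strips.

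\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and states the hardness result that we start from. In Section~\ref{sec:tensor} we construct the tensor and prove the upper bound. The three subspaces are introduced in Section~\ref{sec:three}. Section~\ref{sec:local} analyses their local equations in the absence of noise, and Section~\ref{sec:robust} derives the robust lower bound. Theorems~\ref{thm:main} and~\ref{thm:under} are proved in Section~\ref{sec:hardness}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Norms and Linear Algebra}

We write $\|\cdot\|$ for the Hermitian norm of a vector and the operator norm of a matrix. The Frobenius norm $\|\cdot\|_F$ of a matrix or tensor is the Hermitian norm of its list of entries. A tensor is identified with the trilinear form $T(z,z',z'')=\sum T_{ijk}z_iz'_jz''_k$, and a symmetric tensor with the cubic form $T(z,z,z)$. The product $xx'$ of two vectors is taken coordinatewise, and $\one$ is the all-ones vector. Constants hidden in $O(\cdot)$ are absolute.

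The \emph{leading position} of a nonzero vector is the index of its first nonzero coordinate. We use two elementary facts.
\begin{enumerate}
\item[(F1)] The nonzero vectors of a subspace $X$ have exactly $\dim X$ distinct leading positions.
\item[(F2)] If a bilinear form of rank $q$ on a space of dimension $N$ vanishes on a product of subspaces $X\times X'$, then $\dim X+\dim X'\le 2N-q$.
\end{enumerate}

\subsection{Vertex Cover}

All graphs in this paper are simple, have maximum degree at most 3 and have no isolated vertex. In particular $|V|\le2|E|$. We use the following standard consequence of the PCP theorem~\cite{ALMSS98} and of the APX-completeness of vertex cover in degree 3~\cite{AK00}.

\begin{theorem}\label{thm:vc}
There is a constant $\gamma\in(0,1)$ such that, given a graph $G=(V,E)$ as above and an integer $0\le k\le|V|$, it is NP-hard to distinguish between $\tau(G)\le k$ and $\tau(G)\ge k+\gamma|E|$.
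\end{theorem}

\section{The Tensor of a Graph}\label{sec:tensor}

\subsection{Construction}

Fix $\ell\ge2$, and put $L=2\ell+1$ and $s=L+2$. Each vertex $v$ has two sites $v^0,v^1$. Each edge $e=uv$ has $L-2$ sites of its own, called \emph{inner} sites. The \emph{strip} $\Sigma_e$ is the sequence
\[
u^0,\ u^1,\ \text{the inner sites of }e,\ v^1,\ v^0 .
\]
We number its $s$ sites $0,1,\dots,L+1$, so the inner sites are $2,\dots,L-1$. For $0\le i\le L$, \emph{link} $i$ is the pair $\{i,i+1\}$. For $1\le i\le L$, \emph{triple} $i$ is the set $\{i-1,i,i+1\}$. The link $\{v^0,v^1\}$ belongs to all strips at $v$. Each triple contains an inner site, so it belongs to one strip only. Each site lies in at most six triples.

Let $\Sigma$ be the set of all sites, and let
\begin{equation}\label{eq:n}
n=2|\Sigma|=4|V|+(4\ell-2)|E|.
\end{equation}
We write vectors of $\C^n$ as $z=(x,y)$ with $x,y\in\C^\Sigma$.

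\begin{definition}\label{def:T}
The tensor $T_{G,\ell}$ is the symmetric tensor of the cubic form
\[
f(x,y)=3\sum_{w\in\Sigma}x_w^2y_w+6\sum_{\{w,w',w''\}\text{ a triple}}x_wx_{w'}x_{w''}.
\]
A \emph{signed version} of $T_{G,\ell}$ is obtained by multiplying each term of the second sum by $+1$ or $-1$.
\end{definition}

The entries of $T_{G,\ell}$ are in $\{0,1\}$, and $3|\Sigma|+6L|E|$ of them are nonzero. Since $|\Sigma|\le s|E|$,
\begin{equation}\label{eq:norm}
n\le\|T_{G,\ell}\|_F^2\le 9s|E|.
\end{equation}

\subsection{Approximate Decomposition from a Vertex Cover}

The next theorem uses the mechanism that gives border rank 5 to the five-variable cubic studied in~\cite{BB15}.

\begin{theorem}\label{thm:upper}
Let $T=T_{G,\ell}$ and $r\ge n+\ell|E|+\tau(G)$. For every $t\in(0,1]$ there are vectors $u_1,\dots,u_r\in\R^n$ of norm $O(1/t)$ such that
\[
\Big\|T-\sum_{i=1}^r u_i^{\otimes3}\Big\|_F=O(t)\,\|T\|_F .
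\]
\end{theorem}

\begin{proof}
Take a minimum vertex cover, and select the link $\{v^0,v^1\}$ for each of its vertices. Number each strip starting from an endpoint in the cover, and select its links $2,4,\dots,2\ell$. We have selected $\ell|E|+\tau(G)$ links. Triple $i$ contains links $i-1$ and $i$, and the even one is selected. Assign each triple to a selected link that it contains. The second sum in $f$ becomes a sum over the selected links $\{w,w'\}$ of terms $6x_wx_{w'}\lambda$, where each $\lambda$ is a sum of at most three variables.

For each selected link we use one cube:
\begin{align*}
t^{-1}(x_w+x_{w'}+t\lambda)^3={}&6x_wx_{w'}\lambda
+x_w^2\Big(3\lambda+\frac{x_w+3x_{w'}}t\Big)
+x_{w'}^2\Big(3\lambda+\frac{x_{w'}+3x_w}t\Big)\\
&+3t(x_w+x_{w'})\lambda^2+t^2\lambda^3 .
\end{align*}
Subtract these cubes from $f$, and regard the terms in the second line as errors. What remains is $3\sum_w x_w^2\rho_w$, where $\rho_w$ is a linear form in $O(1)$ variables with coefficients $O(1/t)$. For each site we use two cubes:
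\[
t^{-3}(x_w+t^3\rho_w)^3-t^{-3}x_w^3=3x_w^2\rho_w+3t^3x_w\rho_w^2+t^6\rho_w^3 .
\]
The last two terms are again errors. There are $O(n)$ error terms. Each has $O(1)$ monomials with coefficients $O(t)$, and each variable occurs in $O(1)$ of them. The total error therefore has norm $O(t\sqrt n)$, which is $O(t)\|T\|_F$ by~(\ref{eq:norm}). We have used $n+\ell|E|+\tau(G)$ cubes of real linear forms of norm $O(1/t)$. We add zero vectors if $r$ is larger.
\end{proof}

\section{Three Subspaces from a Decomposition}\label{sec:three}

\subsection{The Subspaces}

We denote elements of $\C^n\times\C^n$ by $\zeta=(z,\hat z)$. The following lemma applies to every tensor, symmetric or not.

\begin{lemma}\label{lem:three}
Let $T'\in(\C^n)^{\otimes3}$ have rank at most $m$, and let $\zeta_0\in\C^n\times\C^n$. There are subspaces $\Gamma_1,\Gamma_2,\Gamma_3\subseteq\C^n\times\C^n$, each of dimension at least $2n-m$, such that $\zeta_0\in\Gamma_1$ and, for all $(z_j,\hat z_j)\in\Gamma_j$,
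\begin{align*}
T'(z_1,\hat z_2,\cdot)&=T'(\hat z_1,z_2,\cdot),\\
T'(z_1,\cdot,\hat z_3)&=T'(\hat z_1,\cdot,z_3),\\
T'(\cdot,z_2,\hat z_3)&=T'(\cdot,\hat z_2,z_3).
\end{align*}
\end{lemma}

\begin{proof}
Write $T'=\sum_{i=1}^m\alpha_{i1}\otimes\alpha_{i2}\otimes\alpha_{i3}$ with linear forms $\alpha_{ij}$, and $\zeta_0=(z_0,\hat z_0)$. For each $i$, choose a one-dimensional subspace $\Lambda_i\subset\C^2$ containing $(\alpha_{i1}(z_0),\alpha_{i1}(\hat z_0))$. Define
\[
\Gamma_j=\{(z,\hat z):(\alpha_{ij}(z),\alpha_{ij}(\hat z))\in\Lambda_i\text{ for all }i\}.
\]
Each $\Gamma_j$ is defined by $m$ linear equations, and $\zeta_0\in\Gamma_1$. Any two vectors of $\Lambda_i$ have determinant zero, so $\alpha_{ij}(z_j)\alpha_{ik}(\hat z_k)=\alpha_{ij}(\hat z_j)\alpha_{ik}(z_k)$. The three identities hold term by term.
\end{proof}

\subsection{Change of Coordinates}\label{sec:coord}

Let $T$ be a signed version of $T_{G,\ell}$. For $x,x'\in\C^\Sigma$, define $C(x,x')\in\C^\Sigma$ by
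\[
C(x,x')_w=\sum_{\{w,w',w''\}}\pm\,(x_{w'}x'_{w''}+x_{w''}x'_{w'}),
\]
where the sum runs over the triples containing $w$, with their signs. We represent the linear form $T(z,z',\cdot)$ by its coefficients on the $y$ variables, followed by its coefficients on the $x$ variables. Then
\[
T(z,z',\cdot)=\big(xx',\ xy'+yx'+C(x,x')\big).
\]
Define the \emph{bracket}
\[
[\zeta,\zeta']=T(z,\hat z',\cdot)-T(\hat z,z',\cdot)\in\C^\Sigma\times\C^\Sigma,
\]
and let $\beta(\zeta,\zeta')$ be its second component. With $\hat z=(\hat x,\hat y)$,
\begin{equation}\label{eq:betaraw}
\beta(\zeta,\zeta')=x\hat y'+y\hat x'+C(x,\hat x')-\hat xy'-\hat yx'-C(\hat x,x').
\end{equation}

Let $a\in\{0,1\}^\Sigma$ be given on each strip by $a_i=i\bmod2$. This is consistent between strips, because $L+1$ is even. From now on,
\[
g=(\one,0),\qquad h=(a,0),\qquad \zeta_0=(g,h).
\]
For any $\zeta$, put $(\varphi,\theta)=[\zeta_0,\zeta]$. Solving for $\hat x$ and $\hat y$ gives
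\begin{equation}\label{eq:coord}
\hat x=ax+\varphi,\qquad
\hat y=ay+\theta+C(a,x)-C(\one,ax)-C(\one,\varphi).
\end{equation}
Hence $(x,y,\varphi,\theta)$ is a system of linear coordinates for $\zeta$, with four coordinates at each site. We use these coordinates throughout, and identify $\C^n\times\C^n$ with $(\C^4)^\Sigma$. The matrix of the map $(x,y,\varphi,\theta)\mapsto(z,\hat z)$ has $O(1)$ nonzero entries in each row and column, all of size $O(1)$. Its operator norm is therefore $O(1)$.

On a given strip, we define
\[
\xi_i(x)=x_{i+1}-x_i,\qquad
\omega_i(x,x')=\xi_{i-1}(x)\xi_i(x')-\xi_i(x)\xi_{i-1}(x').
\]
There is one form $\xi_i$ for each link and one form $\omega_i$ for each triple. Note that $\omega_i(x,x')$ is the determinant of the restrictions of $\one,x,x'$ to triple $i$.

\begin{lemma}\label{lem:beta}
Let $w$ be an inner site of a strip. The alternating form $\beta_w$ involves only coordinates at the sites $w-2,\dots,w+2$. If $\varphi'$ and $\theta'$ vanish on the strip, then
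\begin{equation}\label{eq:beta}
\beta_w(\zeta,\zeta')=\pm\omega_{w-1}(x,x')\pm\omega_{w+1}(x,x')-\theta_wx'_w-\varphi_wy'_w-\Psi_w(\varphi,x'),
\end{equation}
where $\Psi(\varphi,x')=C(\varphi,x')-x'C(\one,\varphi)$ is bilinear. The two signs do not depend on $\zeta,\zeta'$.
\end{lemma}

\begin{proof}
Substitute~(\ref{eq:coord}) in~(\ref{eq:betaraw}). The terms $axy'$ and $ayx'$ cancel, and we obtain
\[
\beta(\zeta,\zeta')=\Omega(x,x')+x\theta'-\theta x'+y\varphi'-\varphi y'+\Psi(\varphi',x)-\Psi(\varphi,x'),
\]
where
\[
\Omega(x,x')=x\big(C(a,x')-C(\one,ax')\big)-x'\big(C(a,x)-C(\one,ax)\big)+C(x,ax')-C(ax,x').
\]
This proves the first assertion. Up to its sign, a triple $\{w,i,j\}$ contributes to $\Omega_w$ the quantity
\[
(a_i-a_j)\big(x_w(x'_j-x'_i)-x'_w(x_j-x_i)+x_jx'_i-x_ix'_j\big).
\]
The second factor is, up to sign, the determinant of $\one,x,x'$ on the triple. The site $w$ lies in triples $w-1$, $w$ and $w+1$. For these triples, $a_i-a_j$ equals $\pm1$, $0$ and $\pm1$ respectively.
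\end{proof}

\section{Algebraic Analysis of the Local Equations}\label{sec:local}

Suppose for a moment that Lemma~\ref{lem:three} is applied to $T$ itself. Since $T$ is symmetric, the bracket vanishes on $\Gamma_j\times\Gamma_k$ for $j\ne k$. Since $\zeta_0\in\Gamma_1$, the coordinates $\varphi$ and $\theta$ vanish on $\Gamma_2$ and $\Gamma_3$. In this section we study the part of these equations that is visible on one strip, or on the strips at one vertex.

Let $H_1,H_2,H_3$ be subspaces of $(\C^4)^S$, where $S$ is a set of sites containing the strips under consideration. For $S'\subseteq S$, we write $H_j|_{S'}$ for the projection of $H_j$ on the coordinates at $S'$.

\begin{definition}\label{def:eq}
For an edge $e$, the system $\cE_e$ consists of the following equations:
\begin{itemize}
\item $\varphi_w=\theta_w=0$ on $H_2$ and on $H_3$, for every $w\in\Sigma_e$;
\item $\beta_w=0$ on $H_j\times H_k$, for every inner site $w$ of $e$ and all $j<k$.
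\end{itemize}
For $2\le p\le L-2$, the system $\cC_{e,p}$ consists of the equations $\xi_{p-1}=\xi_{p+1}=0$ on $H_2$ and on $H_3$. When it holds, we say that the strip has a \emph{cut} at $p$.
\end{definition}

If we number the strip from its other end, $\cE_e$ is unchanged and~(\ref{eq:beta}) keeps its shape. A cut at $p$ becomes a cut at $L-p$.

\subsection{Analysis of a Strip}

The next theorem shows that a strip without a cut loses about $\ell$ in a weighted count of dimensions.

\begin{theorem}\label{thm:strip}
Let $H_1,H_2,H_3\subseteq(\C^4)^{\Sigma_e}$ satisfy $\cE_e$, and let $d_j=\dim H_j$. Then:
\begin{enumerate}
\item[(i)] $d_2+d_3\le6\ell+13$;
\item[(ii)] $d_1+8d_2+8d_3\le51\ell+123$;
\item[(iii)] if the strip has no cut, $d_1+8d_2+8d_3\le50\ell+123$.
\end{enumerate}
\end{theorem}

For $j\in\{2,3\}$, let $X_j$ be the projection of $H_j$ on the $x$ coordinates, and let $P_j\subseteq\{0,\dots,L+1\}$ be its set of leading positions. Let $H_1'$ be the subspace of $H_1$ on which $\varphi=0$. We need the following lemma.

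\begin{lemma}\label{lem:lead}
Let $\{j,k\}=\{2,3\}$, and let $i\in P_j$ with $i\ge4$. Then $\xi_{i-2}=0$ on $X_k$ and on $H'_1$. In particular, $i-1\notin P_k$.
\end{lemma}

\begin{proof}
Choose $\zeta'\in H_j$ such that $x'$ has leading position $i$. Let $\zeta$ belong to $H_k$ or to $H'_1$. The site $w=i-2$ is inner, so $\beta_w(\zeta,\zeta')=0$. In~(\ref{eq:beta}) we have $\varphi=0$, $x'_w=0$ and $\omega_{w-1}(x,x')=0$. What remains is
\[
0=\omega_{w+1}(x,x')=\xi_{i-2}(x)\,x'_i .
\]
Thus $x_{i-1}=x_{i-2}$, and so $i-1$ cannot be the leading position of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strip}]
Let $\pi_i\in\{0,1,2\}$ be the number of sets among $P_2,P_3$ that contain $i$. Put $I=\{4,\dots,L+1\}$, so $|I|=L-2$. By Lemma~\ref{lem:lead},
\[
\pi_{i-1}+\pi_i\le2\qquad\text{for all }i\in I.
\]
Call $i\in I$ \emph{tight} if equality holds. Let $D$ be the number of indices in $I$ that are not tight, and let $N$ be the number of $i\in I$ with $\pi_i=0$. Let $Y$ be the space of vectors $y$ such that $(0,y,0,0)\in H_2$, and put $Z=s-\dim Y$.

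\medskip\noindent\textbf{Step 1: the spaces $H_2$ and $H_3$.}
Each of the ranges $I$ and $I-1$ misses four sites. Summing over $i\in I$, we get
\[
2(|P_2|+|P_3|)-16\le2(L-2)-D.
\]
By (F1), $\dim X_2+\dim X_3\le L+6-D/2$. The kernels of the projections $H_2\to X_2$ and $H_3\to X_3$ have dimensions $s-Z$ and at most $s$. Therefore
\begin{equation}\label{eq:d23}
d_2+d_3\le6\ell+13-D/2-Z.
\end{equation}
This proves (i).

\medskip\noindent\textbf{Step 2: the space $H_1$.}
We account for the coordinates $\varphi,x,\theta,y$ in this order.

Apply~(\ref{eq:beta}) with $\zeta\in H_1$ and $\zeta'=(0,y',0,0)$, where $y'\in Y$. This gives $\varphi_wy'_w=0$ at each inner site. At most $Z$ coordinates vanish identically on $Y$, and four sites are not inner. So $H'_1$ has codimension at most $4+Z$ in $H_1$.

By Lemma~\ref{lem:lead}, $\xi_{i-2}$ vanishes on $H'_1$ whenever $i\in I$ and $\pi_i>0$. These are $L-2-N$ independent forms. So the projection of $H'_1$ on the $x$ coordinates has dimension at most $4+N$.

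Now let $\zeta\in H'_1$ have $x=0$. By~(\ref{eq:beta}), $\theta_wx'_w=0$ for all inner $w$ and all $x'\in X_2\cup X_3$. Suppose that $4\le w\le L-1$ and that $w$ and $w+1$ are tight. We claim that some such $x'$ has $x'_w\ne0$. This is clear if $\pi_w>0$. Otherwise $\pi_{w-1}=\pi_{w+1}=2$. Since $w+1\in P_3$, Lemma~\ref{lem:lead} gives $\xi_{w-1}=0$ on $X_2$. A vector $x'\in X_2$ with leading position $w-1$ then has $x'_w=x'_{w-1}\ne0$. This proves the claim. It follows that $\theta$ is supported on a fixed set of at most $6+2D$ sites.

Finally, there are $s=2\ell+3$ coordinates $y$. Altogether,
\[
d_1\le2\ell+17+Z+N+2D.
\]
Adding eight times~(\ref{eq:d23}) and using $Z\ge0$, we obtain
\begin{equation}\label{eq:weighted}
d_1+8d_2+8d_3\le50\ell+121+N-2D.
\end{equation}

\medskip\noindent\textbf{Step 3: bounds on $N$.}
If $i$ is tight and $\pi_i=0$, then $\pi_{i-1}=2$. Among the $2\ell$ indices $3,\dots,L+1$, there are therefore at least $N$ with $\pi_i=0$ and at least $N-D$ with $\pi_i=2$. Hence $N\le\ell+D/2$, and (ii) follows from~(\ref{eq:weighted}).

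Suppose that $5\le i\le L$, that $\pi_i=0$, and that $i$ and $i+1$ are tight. Then $i-1$ and $i+1$ lie in $P_2\cap P_3$. By Lemma~\ref{lem:lead}, $\xi_{i-3}$ and $\xi_{i-1}$ vanish on $X_2$ and $X_3$. This is a cut at $i-2$. If there is no cut, we must therefore have $N\le2+2D$, and (iii) follows from~(\ref{eq:weighted}).
\end{proof}

\subsection{Analysis around a Vertex}

The additive constants in Theorem~\ref{thm:strip} will be harmless. In the next bound we need to count every dimension.

\begin{theorem}\label{thm:star}
Let $F$ be a nonempty set of edges at a vertex $v$, with their strips numbered starting from $v$. Suppose that $H_1,H_2,H_3$ satisfy $\cE_e$ and $\cC_{e,p_e}$ for each $e\in F$. Let $S_v$ consist of the sites $0,\dots,p_e$ of all these strips. Put $\chi=1$ if some $p_e$ is odd, and $\chi=0$ otherwise. Then
\[
\dim H_2|_{S_v}+\dim H_3|_{S_v}\le 8+2\sum_{e\in F}\big(2p_e-2-\lfloor p_e/2\rfloor\big)-2\chi .
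\]
\end{theorem}

\begin{proof}
Consider one of the strips, with its cut at $p$. Since $\xi_{p-1}$ vanishes on $H_2$ and $H_3$, the forms $\omega_{p-1}$ and $\omega_p$ vanish on $H_2\times H_3$. By~(\ref{eq:beta}), $\omega_{w-1}=\pm\omega_{w+1}$ on $H_2\times H_3$ for every inner $w$. Taking $w=p-1,\dots,2$ in turn, we find that $\omega_1,\dots,\omega_p$ all vanish on $H_2\times H_3$.

The $x$ parts of $H_2|_{S_v}$ and $H_3|_{S_v}$ lie in the subspace of $\C^{S_v}$ where $\xi_{p_e-1}=0$ on each strip. This subspace has dimension $|S_v|-|F|$. A system of coordinates on it is given by $x_{v^0}$, the common form $\xi_0$, and the forms $\xi_1,\dots,\xi_{p_e-2}$ of each strip.

On each strip, take the forms $\omega_i$ with $2\le i\le p_e-2$ and $i\equiv p_e\pmod2$. There are $\lfloor p_e/2\rfloor-1$ of them. They do not involve $\xi_0$, and if $p_e$ is odd they do not involve $\xi_1$. If $\chi=1$, take also the form $\omega_1$ of one strip with $p_e$ odd. The chosen forms involve pairwise disjoint pairs of coordinates. Their sum is a bilinear form of rank
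\[
2\Big(\sum_{e\in F}\lfloor p_e/2\rfloor-|F|+\chi\Big)
\]
that vanishes on $H_2\times H_3$. By (F2), the dimensions of the two $x$ parts add up to at most $2(|S_v|-\sum_e\lfloor p_e/2\rfloor-\chi)$. The $y$ coordinates add at most $2|S_v|$, and $\varphi=\theta=0$. We conclude with $|S_v|=2+\sum_e(p_e-1)$.
\end{proof}

\section{Robust Lower Bound}\label{sec:robust}

This section is devoted to the following result.

\begin{theorem}\label{thm:lower}
For every $\ell\ge2$ there is a number $\delta_\ell\in(0,1)$ such that, for every graph $G=(V,E)$ of maximum degree at most 3 without isolated vertices,
\[
\rk_{\delta_\ell}(T_{G,\ell})\ \ge\ n+\ell|E|+\tau(G)-\frac{1600\,|E|}{\ell}.
\]
\end{theorem}

Ranks are integers. So Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the border rank exactly when the strips are long.

\begin{corollary}
For such a graph and $\ell>1600|E|$, we have $\brk(T_{G,\ell})=\brk_S(T_{G,\ell})=n+\ell|E|+\tau(G)$.
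\end{corollary}

The proof of Theorem~\ref{thm:lower} has three parts. We first show that the bounds of Section~\ref{sec:local} tolerate small local errors. We then bound the total error caused by a perturbation of the tensor. Finally we add up the local bounds.

\subsection{From Dimensions to Traces}

Let $S$ be a set of sites. We call $(\Pi_1,\Pi_2,\Pi_3)$ a \emph{configuration} on $S$ if each $\Pi_j$ is a Hermitian matrix on $(\C^4)^S$ with eigenvalues in $[0,1]$. Taking principal submatrices restricts a configuration to any $S'\subseteq S$. We write $\tr_{S'}\Pi_j$ for the trace of this submatrix. If $H_j$ is the range of $\Pi_j$, the submatrix has range $H_j|_{S'}$, and so
\begin{equation}\label{eq:trace}
0\le\tr_{S'}\Pi_j\le\dim H_j|_{S'} .
\end{equation}

Write $\Pi_j=\sum_i\zeta_{ji}\zeta_{ji}^*$. Each equation in Definition~\ref{def:eq} states that a linear form $\lambda$ vanishes on $H_j$, or that a bilinear form $\zeta^TM\zeta'$ vanishes on $H_j\times H_k$. We define its \emph{residual} to be, respectively,
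\[
\sum_i|\lambda(\zeta_{ji})|^2=\lambda\Pi_j\lambda^*
\qquad\text{or}\qquad
\sum_{i,i'}|\zeta_{ji}^TM\zeta_{ki'}|^2=\tr\big(M\Pi_kM^*\Pi_j^T\big).
\]
The residual $\res(\cE)$ of a system is the sum of the residuals of its equations. It is a continuous function of the configuration. It depends only on the restriction to the sites involved, and it is zero exactly when the ranges $H_j$ satisfy the system.

\begin{lemma}\label{lem:compact}
Fix finite sets of sites $S'\subseteq S$, weights $q_1,q_2,q_3\ge0$, a number $B$, a system $\cE$, and a finite (possibly empty) list of systems $\cC_1,\cC_2,\dots$. Assume that all subspaces $H_1,H_2,H_3$ of $(\C^4)^S$ satisfying $\cE$ either satisfy some $\cC_i$ or have $\sum_jq_j\dim H_j|_{S'}\le B$.

Then for every $\epsilon>0$ there is an $\eta>0$ with the following property. Every configuration on $S$ with $\res(\cE)\le\eta$ either has $\res(\cC_i)\le\epsilon$ for some $i$ or has $\sum_jq_j\tr_{S'}\Pi_j\le B+\epsilon$.
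\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $\eta\to0$. The set of configurations is compact, so a subsequence converges. The limit has $\res(\cE)=0$, $\res(\cC_i)\ge\epsilon$ for all $i$, and $\sum_jq_j\tr_{S'}\Pi_j\ge B+\epsilon$. By~(\ref{eq:trace}), its ranges contradict the assumption.
\end{proof}

\subsection{Error Analysis}\label{sec:error}

Let $T'$ have rank $m$, and suppose that $R=T'-T_{G,\ell}$ satisfies $\|R\|_F\le\delta\|T_{G,\ell}\|_F$. We begin with a normalization, which is needed because the vectors $g$ and $h$ are long. For a uniformly random $\sigma\in\{\pm1\}^\Sigma$, each of
\[
\|R((\sigma,0),\cdot,\cdot)\|_F^2\qquad\text{and}\qquad\|R((\sigma a,0),\cdot,\cdot)\|_F^2
\]
has expectation at most $\|R\|_F^2$. Fix $\sigma$ for which their sum is at most $2\|R\|_F^2$. Apply the change of basis $(x,y)\mapsto(\sigma x,y)$ to all three modes of our tensors. It preserves ranks and Frobenius norms, and it turns $T_{G,\ell}$ into a signed version $T$. Keeping the names $T'$ and $R$, we now have $T'=T+R$ and
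\begin{equation}\label{eq:slices}
\|R(g,\cdot,\cdot)\|_F^2+\|R(h,\cdot,\cdot)\|_F^2\le2\|R\|_F^2 .
\end{equation}

Let $\Gamma_1,\Gamma_2,\Gamma_3$ be given by Lemma~\ref{lem:three} for $T'$ and $\zeta_0=(g,h)$. The bracket and the coordinates $(x,y,\varphi,\theta)$ are those of the unperturbed tensor $T$. Let $\Pi_j$ be the orthogonal projector onto $\Gamma_j$ in these coordinates. This is a configuration on $\Sigma$, and
\begin{equation}\label{eq:global}
\tr_\Sigma\Pi_j\ge2n-m\qquad(j=1,2,3).
\end{equation}

\begin{lemma}\label{lem:error}
This configuration satisfies $\sum_{e\in E}\res(\cE_e)=O(\delta^2s|E|)$.
\end{lemma}

\begin{proof}
We compute residuals with orthonormal bases $(\zeta_{ji})_i$ of the $\Gamma_j$. By Section~\ref{sec:coord}, the matrix with columns $(z_{ji})_i$ and the matrix with columns $(\hat z_{ji})_i$ have operator norm $O(1)$. Applying such a matrix to one mode of a tensor multiplies its Frobenius norm by $O(1)$.

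For $\zeta\in\Gamma_1$ and $\zeta'\in\Gamma_2$, Lemma~\ref{lem:three} gives
\begin{equation}\label{eq:noise}
[\zeta,\zeta']=R(\hat z,z',\cdot)-R(z,\hat z',\cdot).
\end{equation}
Hence $\sum_{i,i'}\|[\zeta_{1i},\zeta_{2i'}]\|^2=O(\|R\|_F^2)$. Since $T$ is symmetric, the other two identities of Lemma~\ref{lem:three} give the same bound for the pairs $(\Gamma_1,\Gamma_3)$ and $(\Gamma_2,\Gamma_3)$.

Taking $\zeta=\zeta_0$ in~(\ref{eq:noise}), we get $(\varphi',\theta')=R(h,z',\cdot)-R(g,\hat z',\cdot)$. By~(\ref{eq:slices}), the equations $\varphi_w=\theta_w=0$ for $w\in\Sigma$ have total residual $O(\|R\|_F^2)$ on $\Gamma_2$. The same argument applies to $\Gamma_3$.

Each equation belongs to at most three systems $\cE_e$. The sum of their residuals is therefore $O(\|R\|_F^2)$, and we conclude with~(\ref{eq:norm}).
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:lower}}

\textbf{Setting the parameters.}
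For fixed $\ell$, Theorems~\ref{thm:strip} and~\ref{thm:star} have only finitely many instances, up to the names of the sites. Indeed, an instance is specified by the signs of the triples on at most three strips and by the positions of the cuts. The following choices therefore depend only on $\ell$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:compact} to all instances of Theorem~\ref{thm:star}, with $\epsilon=1/\ell$. Here $\cE$ is the union of the systems $\cE_e$ and $\cC_{e,p_e}$ for $e\in F$, and the list of alternatives is empty. Choose $\eta_1\le1$ so that the conclusion always holds with $\eta=6\eta_1$.
\item Apply Lemma~\ref{lem:compact} to the three parts of Theorem~\ref{thm:strip}, with $\epsilon=\eta_1$. In part (iii), the alternatives are the systems $\cC_{e,p}$. Choose $\eta_2\le\eta_1$ so that the conclusions always hold with $\eta=\eta_2$.
\item Call an edge \emph{noisy} if $\res(\cE_e)>\eta_2$. By Lemma~\ref{lem:error}, we can choose $\delta=\delta_\ell\in(0,1)$ so that at most $|E|/(68s\ell)$ edges are noisy.
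\end{enumerate}

Let $T'$, $m$ and $\Pi_j$ be as in Section~\ref{sec:error}. An edge that is not noisy is called \emph{good} if $\res(\cC_{e,p})\le\eta_1$ for some $p$, and \emph{bad} otherwise. We fix one such $p$ for each good edge. Let $b$ be the number of bad edges.

Write $m=n+\ell|E|+\mu$. We must show that $\mu\ge\tau(G)-1600|E|/\ell$, so we may assume that $\mu\le|V|$. By~(\ref{eq:n}) and~(\ref{eq:global}), each $\Pi_j$ has trace at least
\begin{equation}\label{eq:d}
d:=2n-m=4|V|+(3\ell-2)|E|-\mu\ \ge\ (3\ell-2)|E|.
\end{equation}

\medskip\noindent\textbf{Step 1: there are few bad edges.}
Consider $\tr_{\Sigma_e}(\Pi_1+8\Pi_2+8\Pi_3)$. By the choice of $\eta_2$, it is at most $51\ell+124$ for a good edge and at most $50\ell+124$ for a bad edge. For a noisy edge it is at most $17\cdot4s=68s$. The strips cover $\Sigma$, and the diagonal entries of the $\Pi_j$ are nonnegative. Therefore
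\[
(51\ell-34)|E|\le17d\le(51\ell+124)|E|-\ell b+|E|,
\]
which gives
\begin{equation}\label{eq:bad}
b\le159|E|/\ell .
\end{equation}

\medskip\noindent\textbf{Step 2: the cuts define a vertex cover.}
Seen from its two endpoints, the cut of a good edge is at positions $p$ and $L-p$. Since $L$ is odd, exactly one of them is odd. Let $W$ be the set of vertices that see an odd position on some good edge. Then $W$ covers all good edges. Adding one endpoint of each remaining edge, we get
\begin{equation}\label{eq:cover}
\tau(G)\le|W|+b+|E|/\ell .
\end{equation}

\medskip\noindent\textbf{Step 3: this cover is small.}
For each vertex $v$ that lies on a good edge, define $S_v$ as in Theorem~\ref{thm:star}, with $F$ the set of good edges at $v$. The hypotheses of that theorem have total residual at most $3\eta_2+3\eta_1\le6\eta_1$. So $\tr_{S_v}(\Pi_2+\Pi_3)$ exceeds the bound of the theorem by at most $1/\ell$. Moreover, $\chi=1$ exactly when $v\in W$.

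The sets $S_v$ at the two ends of a good edge cover its strip. The two terms that this edge contributes to the sums in Theorem~\ref{thm:star} add up to
\[
\big(2p-2-\lfloor p/2\rfloor\big)+\big(2(L-p)-2-\lfloor(L-p)/2\rfloor\big)=2L-4-\ell=3\ell-2 .
\]
For a bad edge, part (i) of Theorem~\ref{thm:strip} and the choice of $\eta_2$ give
\[
\tr_{\Sigma_e}(\Pi_2+\Pi_3)\le6\ell+14=2(3\ell-2)+18 .
\]
For a noisy edge this trace is at most $8s$, so the noisy edges contribute at most $|E|/\ell$ in total.

The sets $S_v$, together with the strips of the bad and noisy edges, cover $\Sigma$. Adding up all these bounds, we obtain
\[
2d\le8|V|+2(3\ell-2)|E|-2|W|+18b+\frac{|V|+|E|}{\ell}.
\]
By~(\ref{eq:d}) and $|V|\le2|E|$, this implies $\mu\ge|W|-9b-3|E|/(2\ell)$. With~(\ref{eq:cover}) and~(\ref{eq:bad}), we conclude that
\[
\mu\ge\tau(G)-10b-\frac{5|E|}{2\ell}\ge\tau(G)-\frac{1600|E|}{\ell}.
\]
This completes the proof of Theorem~\ref{thm:lower}.\qed

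\section{Hardness of Approximate Decomposition}\label{sec:hardness}

\subsection{The Gap Problem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma$ be the constant of Theorem~\ref{thm:vc}, and set
\[
\ell=\lceil3200/\gamma\rceil,\qquad\delta=\delta_\ell,\qquad c=\frac{\gamma}{3(5\ell+8)}.
\]
We map an instance $(G,k)$ to the tensor $T=T_{G,\ell}$ and the integer $r=n+\ell|E|+k$. This takes polynomial time. Since $k\le|V|\le2|E|$ and $\ell\ge2$, equation~(\ref{eq:n}) gives $n\le r\le4n/3$ and $r\le(5\ell+8)|E|$.

If $\tau(G)\le k$, case (a) holds by Theorem~\ref{thm:upper} with $t\to0$. If $\tau(G)\ge k+\gamma|E|$, Theorem~\ref{thm:lower} gives
\[
\rk_\delta(T)\ge r+\gamma|E|/2>(1+c)r.\qedhere
\]
\end{proof}

\subsection{Undercomplete Tensors and the Condition Number}

\begin{proof}[Proof of Theorem~\ref{thm:under}]
Let $T$, $n$ and $r$ be as in the previous proof. Pad $T$ with zeros to a tensor $\tilde T$ of size $n+r$. The output of the reduction is $(\tilde T,r)$.

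Deleting the new coordinates from an approximation of $\tilde T$ increases neither its rank nor its error. So $\rk_\delta(\tilde T)\ge\rk_\delta(T)$, and case (b) holds when $\tau(G)\ge k+\gamma|E|$.

Suppose that $\tau(G)\le k$. Let $u_1,\dots,u_r$ be given by Theorem~\ref{thm:upper}, and put $\tilde u_i=(u_i,t^3e_i)\in\R^{n+r}$, where $e_1,\dots,e_r$ is the standard basis of $\R^r$. Since $\|u_i\|=O(1/t)$, each tensor $\tilde u_i^{\otimes3}-(u_i,0)^{\otimes3}$ has norm $O(t)$. These $r$ tensors have disjoint supports. Using $r\le4n/3$ and~(\ref{eq:norm}), we get
\[
\Big\|\tilde T-\sum_{i=1}^r\tilde u_i^{\otimes3}\Big\|_F=O(t)\|T\|_F+O(t\sqrt r)=O(t)\|\tilde T\|_F .
\]
The matrix $U$ with rows $\tilde u_i$ contains the block $t^3I_r$, so its $r$ singular values are at least $t^3$. The $\tilde u_i$ are therefore linearly independent, and
\[
\|U\|_F^2+\|U^\dagger\|_F^2\le O(r/t^2)+r/t^6=O(r/t^6).
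\]
Taking $t$ to be a small constant multiple of $\varepsilon$ gives case (a).

Finally, suppose that an algorithm as in the last assertion exists. Run it on $(\tilde T,r)$, stopping it if it exceeds its time bound. Then check the number of terms and the squared error of its output in exact arithmetic; we may take $c$ and $\delta$ rational. The check succeeds in case (a) and fails in case (b). Hence $\mathrm P=\mathrm{NP}$.
\end{proof}

\end{document}
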